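\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\E{\mathbb{E}}
\renewcommand*\P{\mathbb{P}}
\newcommand*\R{\mathbb{R}}
\newcommand*\Z{\mathbb{Z}}
\newcommand*\cA{\mathcal{A}}
\newcommand*\cE{\mathcal{E}}
\newcommand*\ep{\varepsilon}
\newcommand*\om{\omega}
\newcommand*\uy{\underline{y}}

\begin{document}

\title[Localization of steep diagonal height functions]{Localization of steep diagonal height functions on $\Z^2$ by an arbitrarily weak i.i.d.\ potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study graph homomorphisms from $\Z^2$ to $\Z$ in a bounded, non-constant i.i.d.\ potential that depends only on the height. When the law of the potential has a density of bounded variation, we prove that the surface is localized at every slope $(s,s)$ with $s<1$ close enough to $1$: the quenched variance, averaged over the potential and across a diagonal strip, is bounded uniformly in the width of the strip. At these slopes we also construct localized Gibbs measures on the plane, whose mean profile has Brownian fluctuations as a function of the potential. Without the density assumption, such Gibbs measures exist for a set of diagonal slopes accumulating at $(1,1)$.
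\end{abstract}

\maketitle

\section{Introduction}

A basic question about a random surface is whether it is localized, that is, whether its fluctuations stay bounded as the domain grows. For tilted surfaces in two dimensions, localization is exceptional. In periodic dimer models~\cite{KOS06}, and for periodic convex Lipschitz gradient potentials~\cite[Chapter~9]{She05}, only finitely many non-extremal slopes carry a localized phase, and all of them are rational. Uniform graph homomorphisms from $\Z^2$ to $\Z$ have no such slope~\cite{She05,CPST}, and at slope zero their variance is logarithmic~\cite{DHLRR}.

We consider the perturbation of this last model introduced by Krieger, Menz and Tassy~\cite{KMT}. Each edge of the target graph $\Z$ carries a random number, and each edge of the domain collects the number on its image. The paper~\cite{KMT} proves that the model homogenizes and asks in general terms whether the potential affects the fluctuations. Krieger~\cite{Kri21} studies concentration of the annealed measure at the scale $\sqrt n$, in domains of diameter of order $n$.

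The question of this note is whether such a potential can localize a tilted surface. There is reason to expect that it cannot. A tilted surface must pass through every height, favorable or not. Moreover, the potential prefers no location in the plane: the surface can slide horizontally at no cost in energy, for every realization of the disorder.

We show that localization occurs nevertheless, however weak the disorder. Let the potential be i.i.d.\ and bounded, with a density of bounded variation, and let the slope be $(s,s)$ with $s$ close to $1$. Theorem~\ref{thm_strip} is a concentration inequality on diagonal strips with planar boundary data, and its bound does not depend on the width of the strip. Theorem~\ref{thm_gibbs} constructs localized Gibbs measures on $\Z^2$ for a whole interval of such slopes, including the irrational ones. It also shows that the quenched mean height deviates from a plane by $\sqrt n$ times a Brownian motion. In these states, then, the annealed fluctuations have order exactly $\sqrt n$, while the quenched fluctuations have order one. For other bounded non-constant laws, such as Bernoulli laws, Theorem~\ref{thm_gibbs} holds for a set of slopes accumulating at $(1,1)$.

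We know of no earlier localization result for this model. Among random surfaces the closest work is that of Moulard and Toninelli~\cite{MT25}, on dimers whose random weights are constant along the rows of the lattice. They find regions in which the free energy is affine in just one of the two magnetic fields, and they leave the nature of these regions open. Their disorder is attached to the domain, and their analysis rests on Kasteleyn's determinants. In dimensions three and higher, sloped surfaces can be rigid without any disorder~\cite{AGP26}. In physics, the analogue of our phase is the Bose glass~\cite{GS88,FWGF89}, or the pinning of flux lines by columnar defects~\cite{NV93}. Seiringer and Warzel~\cite{SW} proved localization of this kind for the Tonks--Girardeau gas, which reduces to free fermions. No such reduction is available to us.

The strategy is as follows. We read one diagonal of $\Z^2$ as time. The places where a steep surface steps down then form a dilute gas of interacting walks on the height axis. Within distance $L$ of a given height, the potential has an unfavorable stretch of length of order $\log L$, and we show that the gas occupies its center with probability at most $L^{-K}$, for a large $K$. Between two such barriers the gas is isolated for so long that its particle number takes the optimal value. Summing over dyadic $L$ then fixes the position of each level line. The idea that rare weak links insulate a one-dimensional Bose system comes from the physics literature, see~\cite{AKPR10}; rare insulating regions are used rigorously, for a transport problem, in~\cite{DHO20}. Our two estimates on the disorder are versions of the Lifshitz and Wegner estimates from Anderson localization~\cite{Weg81,FS83}. The main work is to control the interacting gas, in which overhangs of the surface allow the walks to get out of order.

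Section~\ref{s_defs} sets up the model and the gas. Section~\ref{s_strip} states and proves the concentration inequality, and Section~\ref{s_gibbs} treats the Gibbs measures. Two elementary verifications are placed in the appendices.

\section{Definitions} \label{s_defs}

The model is that of~\cite{KMT,Kri21} in dimension two. Subsets of $\Z^2$ carry the induced nearest-neighbor graph structure.

\begin{definition}[Height functions and quenched measures]
A \emph{height function} on $R\subset\Z^2$ is a map $h:R\to\Z$ with $h(x)\equiv x_1+x_2 \pmod 2$ and $|h(x)-h(y)|=1$ for adjacent $x,y$. Let $\om=(\om_e)_{e\in E(\Z)}$ be real numbers. For finite $R$ and given boundary data, the \emph{quenched measure} gives each height function extending the data a probability proportional to $\exp\sum_{e\in E(R)}\om_{h(e)}$. A \emph{Gibbs measure} is a probability measure on height functions on $\Z^2$ whose conditional law on any finite set, given the values outside, is the quenched measure on that set and its neighbors.
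\end{definition}

We use the discrete Kirszbraun theorem~\cite[Lemma~4.3.1]{She05}: a function with the correct parity on a subset of a connected set $R$ extends to a height function on $R$ if it is $1$-Lipschitz for the graph distance of $R$.

\begin{assumption}[Random potential] \label{a_om}
Under $\P$ the $\om_e$ are i.i.d., bounded, and not almost surely constant. Adding a constant changes no quenched measure, so we normalize the essential supremum of $\om_e$ to be $0$.
\end{assumption}

This assumption is in force throughout. We call the potential \emph{regular} if $\om_e$ also has a density of bounded variation; an example is the uniform law on $[-\ep,0]$, for any $\ep>0$. In that case, for every finite set $F$ of edges and every $\theta\in\R$,
\begin{equation}\label{e_tv}
 d_{\mathrm{TV}}\bigl((\om_e)_{e\in F},(\om_e+\theta)_{e\in F}\bigr)\le C|F|\,|\theta| .
\end{equation}

We use the coordinates $u=x_1+x_2$ and $t=x_1-x_2$, call $t$ the \emph{time}, and write $h_t(u)=h(x)$. In a rectangle with sides parallel to these axes, the graph distance is $\max(|u-u'|,|t-t'|)$. We write $v_u$ for the vertex with $x_1=u$ and $x_2=0$. A \emph{level} is an even integer.

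\begin{definition}[Systems]
Given levels $a<b$ and an integer $N\ge0$, the \emph{system} $(a,b,N)$ consists of the height functions on the strip $a\le u\le b+2N$ that equal $a$ on its left side and $b$ on its right side. Its \emph{width} is $n=b-a+2N$ and its \emph{slope} is $s=(b-a)/n$. Thus the boundary data lie on a plane with gradient $(s,s)$.

A \emph{configuration of duration $2m$} is such a function on the part $0\le t\le 2m$ of the strip. A \emph{slice} is a possible value of $h_t$ for even $t$. \emph{Row $t$} is the zigzag path through the vertices at times $t$ and $t+1$, in order of increasing $u$. Along each row, $h$ is a walk from $a$ to $b$ with exactly $N$ downward steps, called \emph{descents}.
\end{definition}

Fix an auxiliary parameter $z\in[\frac12,\frac59]$. Give a descent across the edge $e$ of $\Z$ the weight $ze^{2\om_e}\le z$, and let $w(h)$ be the product of the weights of all descents of a configuration $h$. The rows partition the edges of the strip. Along a row, each edge of $[a,b]$ is crossed upward once more than downward, and every other edge is crossed equally often in both directions. Hence the quenched measure is proportional to $w$.

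\begin{definition}[Strip measure]
For slices $\sigma,\sigma'$, let $T_N(\sigma,\sigma')$ be the total weight of the configurations of duration $2$ with $h_0=\sigma$ and $h_2=\sigma'$. This matrix is symmetric, and its large powers have positive entries by the Kirszbraun theorem. Let $\lambda_N=\|T_N\|$, and let $\psi$ be its positive unit eigenvector. The \emph{strip measure} $\nu$ is invariant under $t\mapsto t+2$ and gives a configuration $h$ of duration $2m$ the probability
\begin{equation}\label{e_nu}
 \lambda_N^{-m}\,\psi(h_0)\,w(h)\,\psi(h_{2m}).
\end{equation}
The system is \emph{stable} if $\lambda_{N'}\le\lambda_N$ for all $N'\le N$, with the same $a$, $b$ and $z$.
\end{definition}

By the Perron--Frobenius theorem, $\nu$ is the limit as $m\to\infty$ of the quenched measures on the part $|t|\le2m$ of the strip, with arbitrary slices prescribed at the two ends. In particular $\nu$ does not depend on $z$, although stability does. The law of $h(x)$ under $\nu$ depends only on $x_1+x_2$.

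For a level $k\in[a,b]$, let $\tau_k$ and $\tau_k'$ be the first and last $u$ with $h_0(u)=k$, and put $W_k=\tau'_k-\tau_k$. A slice skips no level, so
\begin{equation}\label{e_tau}
 \tau_a=a,\qquad \tau'_b=b+2N,\qquad 2\le\tau_{k+2}-\tau_k\le W_k+2 .
\end{equation}
Since $|h_0(u)-k|\le|u-\tau_k|$ for even $u$, we also have, for all $u$, $k$ and $p\ge1$,
\begin{equation}\label{e_lip}
 \|h(v_u)-k\|_{L^p(\nu)}\le |u-E_\nu\tau_k|+\|\tau_k-E_\nu\tau_k\|_{L^p(\nu)}+2 .
\end{equation}

Following the height of the $j$th descent from row to row gives the gas mentioned in the introduction. The next lemma is checked in Appendix~\ref{app_part}.

\begin{lemma}[Particles]\label{lem_part}
Configurations are in bijection with $N$-tuples of nearest-neighbor walks $y_1,\dots,y_N$ on $\Z$, called particles, such that $y_j(t)\equiv t\pmod 2$ and
\begin{equation}\label{e_order}
 \uy_{j+1}(t)\ge\uy_j(t)-1\qquad(0\le j\le N).
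\end{equation}
Here $\uy_j(t)=\min(y_j(t),y_j(t+1))$ for $1\le j\le N$, while $\uy_0=a$ and $\uy_{N+1}=b-1$. The weight $w(h)$ is the product of $ze^{2\om_e}$ over all steps $e$ of all particles, and $h_t$ and $(y_j(t))_j$ determine each other.

The odd integers $U_j=y_j(0)+2j-1$ are non-decreasing in $j$, and for each level $k\in[a,b]$:
\begin{enumerate}
\item[(a)] $h_0(u)=u-2\#\{j:U_j<u\}$, and $h_0(U_j+1)\le y_j(0)\le h_0(U_j-1)$;
\item[(b)] $y_j(0)\ge k$ implies $U_j>\tau_k$, and $y_j(0)\le k$ implies $U_j<\tau'_k$;
\item[(c)] $W_k=0$ if and only if no $y_j(0)$ equals $k$, and in that case $\tau_k=k+2\#\{j:y_j(0)<k\}$.
\end{enumerate}
\end{lemma}

\begin{definition}[Cells]
A \emph{cell} is an open interval $J=(c,c')$ whose endpoints are levels, and $|J|=c'-c$. Suppose $J\subset[a,b]$. Define $T^J_M$ like $T_M$, but count only configurations whose $M$ particles stay in $J$. Define $\widehat T^J_M$ by counting only those whose particles avoid $[c,c']$. Let $\alpha^J_M$ and $\beta^J_M$ be the norms of these two matrices. Note that $\alpha_0^J=\beta^J_0=1$.
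\end{definition}

The number $\alpha^J_M$ depends only on the weights inside $J$, and not on $a$ or $b$. The number $\beta^J_M$ depends only on the weights outside $J$. Suppose that no particle visits $c$ or $c'$. By~\eqref{e_order}, the particles below $c$ come first, then those in $J$, and then those above $c'$. Between different groups~\eqref{e_order} holds automatically. The part of $T_N$ coming from such configurations is therefore
\begin{equation}\label{e_tensor}
 \bigoplus_{M=0}^N T^J_M\otimes\widehat T^J_{N-M},
 \qquad\text{and consequently}\qquad
 \alpha^J_M\,\beta^J_{M'}\le\lambda_{M+M'} .
\end{equation}

Finally we need a bound on the entropy, proved in Appendix~\ref{app_count}. For $r,m\ge1$,
\begin{equation}\label{e_count}
 \#\bigl\{\text{height functions on }0\le u\le2r,\ 0\le t\le2m\text{ with given }h_0(2r)\bigr\}\le3^{(r+1)(m+1)} .
\end{equation}
The total weight of the configurations of duration $2m$ is at least $\lambda_N^m$, and each has weight at most $z^{2mN}$. Take $r=(b-a)/2+N$ in~\eqref{e_count}, let $m\to\infty$, and use $3z^2\le25/27$. This gives the first of the bounds
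\begin{equation}\label{e_dense}
 \lambda_N\le3^{b-a}(25/27)^N,\qquad\quad \alpha_M^J\le e^{-1}\ \text{ for }M>30|J| .
\end{equation}
The second follows by applying the first to the system $(c,c',M)$.

\section{The uniform concentration inequality}\label{s_strip}

\begin{theorem}\label{thm_strip}
Let the potential satisfy Assumption~\ref{a_om} and be regular, and let $p\ge2$. There are $s_0<1$ and $C<\infty$, depending only on $p$ and the law of the potential, with the following property. For every system $(a,b,N)$ of slope at least $s_0$ and every level $k\in[a,b]$,
\begin{equation}\label{e_main1}
 \E\,E_\nu\bigl|\tau_k-E_\nu\tau_k\bigr|^p\le C .
\end{equation}
Moreover, with $n$ the width of the system,
\begin{equation}\label{e_main2}
 \frac1n\sum_{u=a}^{b+2N}\E\,E_\nu\bigl|h(v_u)-E_\nu h(v_u)\bigr|^p\le C .
\end{equation}
\end{theorem}

\begin{remark}
By~\eqref{e_main2}, at a uniformly chosen position across the strip, the height differs from its quenched mean by more than $r$ with probability at most $Cr^{-p}$. The surface is not frozen when $s<1$: a fraction $(1-s)/2$ of the steps in each row are descents, and every slice has positive probability. The setting is narrower than that of~\cite{Kri21}, which allows general domains and stationary potentials. We do not use the inequality stated there.
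\end{remark}

Lemmas~\ref{lem_surgery}--\ref{lem_barrier} are deterministic estimates for stable systems. Lemma~\ref{lem_lifshitz} supplies barriers at all scales, and Lemmas~\ref{lem_link} and~\ref{lem_chain} turn barriers into concentration. Lemma~\ref{lem_well} will give stability. We may assume that $p$ is an integer, and we set
\[
 q=2p+4,\qquad A=2q+10,\qquad K=2A+1 .
\]
Constants $C$ depend only on $p$ and the law of the potential, unless we say otherwise.

Stability allows Peierls-type arguments in which the number of particles decreases.

\begin{lemma}[Surgery]\label{lem_surgery}
Let $(a,b,N)$ be stable and let $N'\le N$. Let $\cE$ be a set of configurations of duration $2m$ whose first and last slices lie in a set $\cA$. Let $\Phi$ map $\cE$ to configurations of $(a,b,N')$ of the same duration. Suppose that
\begin{itemize}
\item $\sum_{h:\Phi h=h'}w(h)\le\ep\, w(h')$ for every $h'$;
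\item for each $\sigma\in\cA$ there is a set $\Sigma(\sigma)$ of at most $d$ slices, such that $(\Phi h)_t\in\Sigma(h_t)$ for $h\in\cE$ and $t\in\{0,2m\}$.
\end{itemize}
Then $\nu(\cE)\le\ep\,d\,\nu(h_0\in\cA)$.
\end{lemma}

\begin{proof}
Put $f(\sigma')=\max\{\psi(\sigma):\sigma\in\cA,\ \sigma'\in\Sigma(\sigma)\}$, with $\max\emptyset=0$. Then $\|f\|_2^2\le d\sum_{\sigma\in\cA}\psi(\sigma)^2=d\,\nu(h_0\in\cA)$. By~\eqref{e_nu} and stability,
\[
 \nu(\cE)\le\ep\lambda_N^{-m}\sum_{h'}f(h'_0)w(h')f(h'_{2m})
 =\ep\lambda_N^{-m}\langle f,T_{N'}^mf\rangle\le\ep\|f\|_2^2 . \qedhere
\]
\end{proof}

\begin{lemma}[Overhangs]\label{lem_over}
In a stable system, $\nu(W_k\ge2r)\le C2^{-r}$ for all levels $k\in[a,b]$ and all $r\ge0$. Consequently, for levels $k,k'\in[a,b]$,
\begin{equation}\label{e_incr}
 \|\tau_{k'}-\tau_k\|_{L^A(\nu)}\le C|k'-k| .
\end{equation}
\end{lemma}

\begin{proof}
Fix $m$ with $3(25/27)^m\le\frac12$. Let $r>2m$, let $u$ be even, and let $\cE$ be the set of configurations of duration $2m$ with $h_0(u)=h_0(u+2r)=k$. If $\cE$ is not empty, then $r\le N$. We replace the rectangle between $u$ and $u+2r$ by one of width $4m$, so that $N'=N-r+2m$. Set
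\[
 (\Phi h)_t(u')=\begin{cases}h_t(u')&\text{if }u'\le u,\\ h_t(u'+2r-4m)&\text{if }u'\ge u+4m.\end{cases}
\]
A value at $u'\le u$ is within $u-u'+2m$ of $k$, and a value at $u''\ge u+4m$ is within $u''-u-2m$ of $k$. Two such values differ by at most $u''-u'$. By the Kirszbraun theorem we can therefore fill in the remaining values, and we fix one way of doing so.

At even times the heights on both sides of the removed rectangle are within $2m$ of $k$. So each of its $2m$ rows has at least $r-2m$ descents. The inserted rectangle has $8m^2$ edges, so its weight is at least $1/C$. By~\eqref{e_count}, the first hypothesis of Lemma~\ref{lem_surgery} holds with
\[
 \ep=C\,3^{(r+1)(m+1)}z^{2m(r-2m)}\le C\bigl(3(3z^2)^m\bigr)^r\le C2^{-r}.
\]
The second holds with $d=3^{2m}$, and we may take $\cA=\{\sigma:|\sigma(u)-k|\le2m\}$. Summing over $u$ gives
\[
 \nu(W_k=2r)\le C2^{-r}\,E_\nu\#\{u:|h_0(u)-k|\le2m\}.
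\]
Each $u$ counted here lies in $[\tau_{k'},\tau'_{k'}]$ for some level $k'\in[a,b]$ with $|k'-k|\le2m$, namely the level of $[a,b]$ closest to $h_0(u)$. Let $\overline W=\max_{k'}E_\nu W_{k'}$, which is finite. We have shown that
\[
 \nu(W_k=2r)\le C2^{-r}(1+\overline W)\qquad(r>2m).
\]
Hence $\overline W\le2r_0+C(1+\overline W)\sum_{r>r_0}r2^{-r}$ for every $r_0\ge2m$. Taking $r_0$ to be a large constant gives $\overline W\le C$, and the tail bound follows. Then~\eqref{e_incr} follows from~\eqref{e_tau}.
\end{proof}

For a level $c$ and $\ell\ge1$, let $\delta_\ell(c)$ be the total weight of all walks of $2\ell$ steps that start from a level in $[c-3\ell,c+3\ell]$, where a step across $e$ has weight $ze^{2\om_e}$. This one-particle quantity controls the interacting gas.

\begin{lemma}[Barriers are rarely occupied]\label{lem_barrier}
In a stable system with $[c-2\ell,c+2\ell]\subset[a,b]$,
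\[
 \nu(W_c>0)\le C\bigl(\delta_\ell(c)+2^{-\ell}\bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $\delta:=\delta_\ell(c)\le\frac12$. Consider the indices $j$ with $\tau_{c-2\ell}<U_j<\tau'_{c+2\ell}$. They form a block of consecutive integers, which is not empty if $W_c>0$, by Lemma~\ref{lem_part}(b,c). Let $\cE_r$ be the set of configurations of duration $2\ell$ for which the block has $r$ elements and $W_{c-2\ell},W_{c+2\ell}\le2\ell$. By Lemma~\ref{lem_over},
\[
 \nu(W_c>0)\le C2^{-\ell}+\sum_{r\ge1}\nu(\cE_r).
\]

Let $\Phi$ delete the particles of the block. By Lemma~\ref{lem_part}(b), the earlier particles start below $c-2\ell$, so they stay below $c$ up to time $2\ell$. Likewise the later ones stay above $c$. Thus the remaining particles satisfy~\eqref{e_order}, and they determine where in the list the block was.

On $\cE_r$, the slice $h_0$ stays in $[c-3\ell,c+3\ell]$ between $\tau_{c-2\ell}$ and $\tau'_{c+2\ell}$. Indeed, on that interval it can be below $c-2\ell$ only between two visits to $c-2\ell$, and similarly above $c+2\ell$. By Lemma~\ref{lem_part}(a), the deleted particles start in $[c-3\ell,c+3\ell]$. So the first hypothesis of Lemma~\ref{lem_surgery} holds with $\ep=\delta^r$.

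Let $\Sigma(\sigma)$ consist of the slices obtained from $\sigma$ by deleting particles $i+1,\dots,i+r$, where $i$ is such that all earlier particles are below $c$ and all later ones are above $c$. Two such values of $i$ differ by at most $r$, so $|\Sigma(\sigma)|\le r+1$. Hence $\nu(\cE_r)\le(r+1)\delta^r$, and the sum over $r\ge1$ is at most $6\delta$.
\end{proof}

\begin{lemma}[Lifshitz estimate]\label{lem_lifshitz}
\leavevmode
\begin{enumerate}
\item[(a)] If $z=\frac12$, then $\delta_\ell(0)\to0$ in probability as $\ell\to\infty$.
\item[(b)] There are $z_1\in(\frac12,\frac59]$ and $B\ge2K$ with the following property. Let $z\le z_1$, $L\ge2$ and $\ell(L)=\lceil B\log L\rceil$, and let $k$ be a level. With probability at least $1-CL^{-q}$, some level $c\in[k+L/2,k+L]$ has $\delta_{\ell(L)}(c)\le L^{-K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\ep_0>0$ with $\rho:=\P(\om_e>-\ep_0)<1$, and call $e$ an obstacle if $\om_e\le-\ep_0$. Let $1\le D\le\ell$ be an integer. Let $G_c$ be the event that each interval $[c+iD,c+(i+1)D]$ with $-\lceil7\ell/D\rceil\le i<\lceil7\ell/D\rceil$ contains an obstacle. This event depends only on the potential in $[c-8\ell,c+8\ell]$, and
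\[
 \P(G_c)\ge(1-\rho^D)^{14\ell}.
\]
The walks in $\delta_\ell(c)$ stay in $[c-5\ell,c+5\ell]$. On $G_c$, a walk cannot move a distance $2D$ from a point of this interval without crossing an obstacle. A simple random walk needs expected time $4D^2$ to move that far, so it does so within $8D^2$ steps with probability at least $\frac12$. Define $\gamma>0$ by $e^{-4\gamma}=(1+e^{-2\ep_0})/2$. By the Markov property, on $G_c$,
\[
 \delta_\ell(c)\le(3\ell+1)(2z)^{2\ell}e^{-4\gamma\lfloor\ell/(4D^2)\rfloor}\le8\ell\,(2z)^{2\ell}e^{-\gamma\ell/D^2}.
\]
Taking $D=\lfloor\ell^{1/3}\rfloor$ proves (a).

For (b), put $B=4KD^2/\gamma$, and fix $D$ so large that $B\ge2K$ and $14B\,|\log(1-\rho^D)|\le\frac12$. Choose $z_1$ with $2\log(2z_1)\le\gamma/(2D^2)$. Let $L$ be large and $\ell=\ell(L)$. Then $\delta_\ell(c)\le8\ell L^{-2K}\le L^{-K}$ on $G_c$, and $\P(G_c)\ge L^{-1/2}/C$. The interval $[k+L/2,k+L]$ contains at least $L/(C\log L)$ levels $c$ whose events $G_c$ are independent. All of these fail with probability at most $\exp(-\sqrt L/(C\log L))$.
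\end{proof}

From now on $z\le z_1$. A \emph{scale} is a power of two $L\ge L_0$. Here $L_0$ is a power of two so large that $4\ell(L)\le L$ for all scales; one more condition on it is imposed below. Let $c_L(k)$ be the first level $c$ as in Lemma~\ref{lem_lifshitz}(b), if there is one.

\begin{definition}[Rigid cells, good levels and links]
Fix a system $(a,b,N)$. A cell $J=(c,c')\subset[a,b]$ is \emph{$\Gamma$-rigid with content $M_J$} if
\[
 \alpha^J_M\,\beta^J_{N-M}\le e^{-\Gamma}\lambda_N\qquad\text{for all }0\le M\le N\text{ with }M\ne M_J .
\]
We then put $X(c,c')=-X(c',c)=|J|+2M_J$. Also put $X(c,c)=0$.

For a scale $L\le(b-a)/4$, a level $k\in[a,(a+b)/2]$ is \emph{$L$-good} if $c_L(k)$ exists and all cells in $[k-4L,k+4L]\cap[a,b]$ are $L^{-A}$-rigid. A \emph{link of scale $L$} is a pair of one of two kinds, in either order:
\begin{itemize}
\item $c_L(k)$ and $c_{2L}(k)$, where $k$ is $L$-good and $2L$-good;
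\item $c_L(k)$ and $c_L(k')$, where $k\le k'\le k+4L$ and both $k$ and $k'$ are $L$-good.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem_link}
There is a constant $C_1$, independent of $L_0$, such that every link $(c,c')$ of scale $L$ in a stable system satisfies
\[
 \nu\bigl(\tau_{c'}-\tau_c\ne X(c,c')\bigr)\le C_1L^{-A}.
\]
\end{lemma}

\begin{proof}
We may assume $c<c'$, and then $J=(c,c')$ is $L^{-A}$-rigid. For an $L$-good level $k$, the interval of radius $2\ell(L)$ around $c_L(k)$ lies in $[k,k+3L/2]\subset[a,b]$. So Lemma~\ref{lem_barrier} applies to both ends of the link, and gives $\nu(W_c>0)+\nu(W_{c'}>0)\le CL^{-K}$.

Let $m=L^{A+1}$. Particles visit levels only at even times. By stationarity and Lemma~\ref{lem_part}(c), some particle visits $c$ or $c'$ during $[0,2m]$ with probability at most $C(m+1)L^{-K}\le CL^{-A}$. By~\eqref{e_nu} and~\eqref{e_tensor}, the probability that there is no such visit and that the number of particles in $J$ differs from $M_J$ is at most
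\[
 \lambda_N^{-m}\max_{M\ne M_J}\bigl(\alpha^J_M\beta^J_{N-M}\bigr)^m\le e^{-mL^{-A}}=e^{-L}.
\]
Outside these two events, Lemma~\ref{lem_part}(c) gives $\tau_{c'}-\tau_c=|J|+2M_J$.
\end{proof}

We now fix $L_0$ so large that, in addition, $3C_1\sum_L L^{-A}\le\frac1{10}$, the sum being over all scales.

\begin{lemma}[Quenched concentration]\label{lem_chain}
Consider a stable system, a level $k\in[a,(a+b)/2]$ and a scale $\xi$. Suppose that $a$ and $k$ are $L$-good for all scales $L\in[\xi,(b-a)/4]$. Then
\[
 \|\tau_k-E_\nu\tau_k\|_{L^p(\nu)}\le C\xi^2 .
\]
\end{lemma}

\begin{proof}
We claim that for every scale $L\ge\xi$ there is a number $d_L$ with
\begin{equation}\label{e_chain}
 \nu\bigl(|\tau_k-a-d_L|>L^2\bigr)\le CL^{-A}.
\end{equation}
If $L>(b-a)/4$, this holds with $d_L=0$, by $\tau_a=a$, \eqref{e_incr} and Markov's inequality. Otherwise let $L_*$ be the largest scale not exceeding $(b-a)/4$, so that $k\le a+4L_*$. Consecutive terms of
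\[
 c_L(a),\ c_{2L}(a),\ \dots,\ c_{L_*}(a),\ c_{L_*}(k),\ \dots,\ c_{2L}(k),\ c_L(k)
\]
form links of scale at least $L$, with at most three links of each scale. By Lemma~\ref{lem_link}, the difference $\tau_{c_L(k)}-\tau_{c_L(a)}$ equals a constant $d_L$ outside an event of probability $CL^{-A}$. By~\eqref{e_incr}, each of $\tau_{c_L(k)}-\tau_k$ and $\tau_{c_L(a)}-a$ exceeds $L^2/2$ with probability at most $CL^{-A}$. This proves~\eqref{e_chain}.

Two independent copies of $\tau_k$ therefore differ by more than $2L^2$ with probability at most $CL^{-A}$, for every scale $L\ge\xi$. As $A>2p$, their difference has $p$th moment at most $C\xi^{2p}$. Jensen's inequality completes the proof.
\end{proof}

It remains to find stable systems. Let $z>\frac12$ and let $d\ge4$ be even. The adjacency matrix of the path $\{1,\dots,d-1\}$ has norm $2\cos(\pi/d)$. So if $\om_e\ge-\ep$ throughout $J=(0,d)$, then $\alpha_1^J\ge(2ze^{-2\ep}\cos(\pi/d))^2$. Hence we can fix $d$ and $\eta>0$, depending on $z$, such that $\P(\alpha_1^{(0,d)}\ge1+\eta)>0$. A \emph{well} is a cell $J=(0,d)+i(d+2)$, with $i\in\Z$, such that $\alpha^J_1\ge1+\eta$. These events are i.i.d.\ in $i$, and distinct wells have disjoint closures. A well is \emph{occupied} if some $y_j(0)$ lies in its closure. Put $\kappa=\eta/(2+2\eta)$.

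\begin{lemma}\label{lem_well}
If some well in $[a,b]$ is occupied with probability less than $\kappa$ in the system $(a,b,N)$, then $\lambda_{N+1}>\lambda_N$.
\end{lemma}

\begin{proof}
Let $J$ be this well. A particle that is outside the closure of $J$ at time $0$ is also outside it at time $1$. So with probability greater than $1-2\kappa$, no particle visits the closure during $[0,2]$. By~\eqref{e_nu} this means that $\beta^J_N\ge\langle\psi,\widehat T^J_N\psi\rangle>(1-2\kappa)\lambda_N$. By~\eqref{e_tensor}, $\lambda_{N+1}>(1+\eta)(1-2\kappa)\lambda_N=\lambda_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_strip}]
Take $z=z_1$.

\emph{Stability.} Suppose that $[a,b]$ contains more than $N/\kappa$ wells. In the system $(a,b,N')$ with $N'<N$, their occupation probabilities sum to at most $N'$, so one of them is less than $\kappa$. By Lemma~\ref{lem_well}, $\lambda_0<\dots<\lambda_N$, and $(a,b,N)$ is stable. If the slope is at least $s_0$, then $N\le(b-a)(1-s_0)/(2s_0)$. So for $s_0\in[\frac12,1)$ close enough to $1$, the Chernoff bound shows that the system is unstable with probability at most $Ce^{-(b-a)/C}$. We always have $|\tau_k-E_\nu\tau_k|\le n\le2(b-a)$, so unstable potentials contribute at most $C$ to~\eqref{e_main1}.

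\emph{A Wegner estimate.} Let $J$ be a cell, and let $M\ne M'$ be such that $\alpha^J_M$ and $\alpha^J_{M'}$ are positive; this condition does not depend on $\om$. Adding $\theta$ to the potential throughout $J$ adds $4(M-M')\theta$ to $\log\alpha^J_M-\log\alpha^J_{M'}$. For given $\om$ and $v\in\R$, the values of $\theta$ that bring this difference within $\Gamma$ of $v$ form a set of measure at most $\Gamma/2$. Averaging over $\theta\in[0,\sqrt\Gamma]$ and using~\eqref{e_tv}, we get
\begin{equation}\label{e_wegner}
 \P\bigl(|\log\alpha^J_M-\log\alpha^J_{M'}-v|<\Gamma\bigr)\le C|J|\sqrt\Gamma .
\end{equation}
Call $J\subset[a,b]$ \emph{$\Gamma$-separated} if the finite terms of the sequence $\log(\alpha^J_M\beta^J_{N-M})$, $0\le M\le\min(N,30|J|)$, differ pairwise by at least $\Gamma$. Condition on the potential outside $J$, which fixes every $\beta^J_{N-M}$, and sum~\eqref{e_wegner} over pairs. This shows that $J$ fails to be $\Gamma$-separated with probability at most $C|J|^3\sqrt\Gamma$.

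In a stable system, a $\Gamma$-separated cell with $\Gamma\le1$ is $\Gamma$-rigid, and its content is the index of a largest term. For $M\le30|J|$ the required inequality follows from~\eqref{e_tensor}. For $M>30|J|$ we have $\alpha^J_M\beta^J_{N-M}\le e^{-1}\lambda_{N-M}\le e^{-1}\lambda_N$, by~\eqref{e_dense} and stability.

\emph{Conclusion.} Let $k\le(a+b)/2$. Let $\xi$ be the smallest scale such that, for all scales $L\in[\xi,(b-a)/4]$ and both $k'=a$ and $k'=k$, the level $c_L(k')$ exists and all cells in $[k'-4L,k'+4L]\cap[a,b]$ are $L^{-A}$-separated. There are at most $CL^2$ such cells. So the condition at scale $L$ fails with probability at most $CL^{-q}+CL^{5-A/2}\le CL^{-q}$. Since $q>2p$, we get $\E\xi^{2p}\le C$, and Lemma~\ref{lem_chain} gives~\eqref{e_main1}.

The reflection $u\mapsto a+b+2N-u$, $h\mapsto a+b-h$ preserves the system and the law of the potential, and it exchanges first and last visits. So for $k\ge(a+b)/2$, the bound~\eqref{e_main1} holds with $\tau'_k$ in place of $\tau_k$. By Lemma~\ref{lem_over} and the stability estimate, it holds for $\tau_k$ as well.

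Finally, let $k(u)$ be the largest level $k\in[a,b]$ with $E_\nu\tau_k\le u$. In a stable system, \eqref{e_tau} and Lemma~\ref{lem_over} give $0\le u-E_\nu\tau_{k(u)}\le C$. In particular each level equals $k(u)$ for at most $C$ values of $u$. By~\eqref{e_lip},
\[
 \sum_uE_\nu|h(v_u)-E_\nu h(v_u)|^p\le Cn+C\sum_kE_\nu|\tau_k-E_\nu\tau_k|^p .
\]
In an unstable system the left side is at most $Cn^{p+1}$. Taking expectations proves~\eqref{e_main2}.
\end{proof}

\section{The localized Gibbs measures}\label{s_gibbs}

\begin{theorem}\label{thm_gibbs}
Let the potential satisfy Assumption~\ref{a_om}, and let $p\ge2$. There is a non-random set $S\subset(\frac12,1)$ with $\sup S=1$, which contains an interval $(s_0,1)$ if the potential is regular, with the following property. For each $s\in S$ and almost every $\om$ there is a Gibbs measure $\mu=\mu_\om$, measurable in $\om$ and invariant under translation by $(1,-1)$, such that:
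\begin{enumerate}
\item[(i)] almost surely, $E_\mu h(v_u)/u\to s$ as $|u|\to\infty$;
\item[(ii)] for a non-random $C_s<\infty$, almost surely
\[
 \limsup_{n\to\infty}\frac1n\sum_{|u|\le n}E_\mu\bigl|h(v_u)-E_\mu h(v_u)\bigr|^p\le C_s;
\]
\item[(iii)] under $\P$, the process $n^{-1/2}\bigl(E_\mu h(v_{\lfloor nr\rfloor})-snr\bigr)$, $0\le r\le1$, converges in law to a Brownian motion with strictly positive variance.
\end{enumerate}
\end{theorem}

\begin{remark}
The translates of $\mu$ by multiples of $(1,1)$ are Gibbs measures for the same $\om$, and they are distinct by (i). Thus the sliding symmetry mentioned in the introduction is spontaneously broken. We make no claim about other directions of tilt, or about slopes far from $(1,1)$. The analogy with~\cite{GS88} suggests that weak disorder leaves moderate slopes delocalized.
\end{remark}

In the proof we prescribe $z$ and let the system choose $N$. The content of a cell then depends only on the potential inside it, so the mean profile is close to a sum of stationary, nearly local terms.

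\begin{proof}
\emph{Step 1: Admissible values of $z$.} Let $z\in(\frac12,z_1]$. Call a cell $J$ \emph{$\Gamma$-nonresonant} if the finite terms of the sequence $\log\alpha^J_M$, $0\le M\le30|J|$, differ pairwise by at least $\Gamma$. In that case let $M_J$ be the index of the largest term. Let $Q_L(z)$ be the probability that some cell in $[-4L,4L]$ is not $L^{-A}$-nonresonant. Call $z$ \emph{admissible} if $L^qQ_L(z)$ is bounded over all scales $L$.

For a regular potential, \eqref{e_wegner} gives $Q_L(z)\le CL^{-q}$ uniformly in $z$, so every $z$ is admissible. In general, $\log\alpha^J_M-2M\log z$ does not depend on $z$. So two given terms are within $L^{-A}$ of each other only for $\log z$ in a set of measure at most $L^{-A}$. By Fubini's theorem, $\int Q_L(z)\,dz\le CL^{4-A}$. Hence $\sum_LL^qQ_L(z)$ is integrable, and almost every $z$ is admissible.

Fix an admissible $z$; constants may now depend on it. For a level $k$, let $\xi_k$ be the smallest scale such that, for all scales $L\ge\xi_k$, the level $c_L(k)$ exists and all cells in $[k-4L,k+4L]$ are $L^{-A}$-nonresonant. The sequence $(\xi_k)$ is stationary and ergodic, and
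\begin{equation}\label{e_xi}
 \P(\xi_k>L)\le CL^{-q}.
\end{equation}
For a regular potential this bound is uniform in $z$.

\emph{Step 2: Construction of $\mu$.} For $i\ge1$ take $a=-2i$ and $b=4i$, and let $N$ be the smallest maximizer of $\lambda_N$. It exists by~\eqref{e_dense}. This system is stable; call its strip measure $\nu_i$. Every $\Gamma$-nonresonant cell $J\subset[a,b]$ with $\Gamma\le1$ is $\Gamma$-rigid with content $M_J$. Indeed $\alpha^J_{M_J}\ge\alpha^J_0=1$, so~\eqref{e_dense} shows that $\alpha^J_M\le e^{-\Gamma}\alpha^J_{M_J}$ for all $M\ne M_J$. By~\eqref{e_tensor},
\[
 \alpha^J_M\beta^J_{N-M}\le e^{-\Gamma}\lambda_{N-M+M_J}\le e^{-\Gamma}\lambda_N .
\]

Fix $\xi_*$ with $\P(\xi_0\le\xi_*)>0$. Almost surely $\xi_{-2i}\le\xi_*$ for infinitely many $i$, and we keep only these $i$. For each level $k$ and all large $i$, Lemma~\ref{lem_chain} gives
\begin{equation}\label{e_quenched}
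 \|\tau_k-E_{\nu_i}\tau_k\|_{L^p(\nu_i)}\le C\xi_k^2 .
\end{equation}
Translate the domain of $\nu_i$ by a multiple of $(1,1)$ so that $|E_{\nu_i}\tau_0|\le1$. This changes neither parities nor energies. By~\eqref{e_tau} and Lemma~\ref{lem_over}, we have $2\le E_{\nu_i}(\tau_{k+2}-\tau_k)\le C$. In particular the translated strips exhaust the plane. The measures are tight by~\eqref{e_lip} and~\eqref{e_quenched}.

Along a subsequence, $\nu_i$ converges locally to a measure $\mu$, and $E_{\nu_i}\tau_k$ converges to a number $\bar\tau_k$ for every $k$. To make the choice measurable, enumerate the cylinder probabilities and the numbers $\bar\tau_k$, and take the lexicographically smallest limit point. The Gibbs property involves only nearest neighbors, so it passes to the limit. So does invariance under $(1,-1)$. By~\eqref{e_lip} and Fatou's lemma,
\begin{equation}\label{e_mu}
 \|h(v_u)-k\|_{L^p(\mu)}\le|u-\bar\tau_k|+C\xi_k^2,\qquad 2\le\bar\tau_{k+2}-\bar\tau_k\le C,\qquad|\bar\tau_0|\le1 .
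\end{equation}

\emph{Step 3: An additive approximation of $\bar\tau_k$.} Put $k^+=c_{\xi_k}(k)$. For levels $k\le k'$, take a scale $L\ge\max(\xi_k,\xi_{k'},k'-k)$. Let $Y(k,k')=-Y(k',k)$ be the sum of $X$ over the consecutive pairs in
\[
 k^+=c_{\xi_k}(k),\ c_{2\xi_k}(k),\ \dots,\ c_L(k),\ c_L(k'),\ \dots,\ c_{\xi_{k'}}(k')=(k')^+ .
\]
This is an even integer that does not depend on $i$. By Lemma~\ref{lem_link} and the choice of $L_0$,
\begin{equation}\label{e_Y}
 \nu_i\bigl(\tau_{(k')^+}-\tau_{k^+}=Y(k,k')\bigr)\ge\tfrac9{10}\qquad\text{for all large }i .
\end{equation}
Any three events of probability at least $\frac9{10}$ intersect. Hence $Y$ does not depend on $L$, and $Y(k,k'')=Y(k,k')+Y(k',k'')$. Let $\Theta$ be the shift of the potential by $2$, and let $\phi=Y(0,2)$. Then $Y(2j,2j+2)=\phi\circ\Theta^j$. Taking $L=\max(\xi_0,\xi_2)$ and using $M_J\le30|J|$, we find that $|\phi|\le C(\xi_0+\xi_2)$, with an absolute constant.

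By~\eqref{e_incr}, \eqref{e_quenched} and Markov's inequality, $|\tau_{k^+}-E_{\nu_i}\tau_k|\le C\xi_k^2$ with $\nu_i$-probability at least $\frac9{10}$. Combine this bound, for the levels $0$ and $k$, with~\eqref{e_Y}. We obtain
\begin{equation}\label{e_approx}
 |\bar\tau_k-Y(0,k)|\le C(\xi_0^2+\xi_k^2).
\end{equation}
Since $\E\xi_0^4<\infty$, almost surely $\max_{|k|\le n}\xi_k^2=o(\sqrt n)$. By the ergodic theorem,
\[
 \frac{\bar\tau_k}k\longrightarrow\frac{\E\phi}2=:\frac1{s(z)}\qquad\text{as }|k|\to\infty .
\]

Write $s=s(z)$, and let $k(u)$ be the largest level $k$ with $\bar\tau_k\le u$. Then $k(u)/u\to s$. By~\eqref{e_mu}, each level equals $k(u)$ for at most $C$ values of $u$, and
\begin{equation}\label{e_ku}
 |u-\bar\tau_{k(u)}|\le C,\qquad\|h(v_u)-k(u)\|_{L^p(\mu)}\le C\xi_{k(u)}^2 .
\end{equation}
This gives (i). It also gives (ii), by the ergodic theorem applied to $\xi_k^{2p}$.

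\emph{Step 4: Locality of $\phi$.} For a scale $H$, define $\xi_k^H\le\xi_k$ like $\xi_k$, but test only the scales $L\le H$. If $L:=\max(\xi^H_0,\xi^H_2)\le H$, define $\phi_H$ like $\phi$, using $\xi^H_0$, $\xi^H_2$ and this $L$. Otherwise put $\phi_H=0$. Then $\phi_H$ is a bounded function of the weights $ze^{2\om_e}$ in $[-5H,5H]$, and the function itself does not depend on $z$. We have $|\phi_H|\le C(\xi_0+\xi_2)$, and $\phi_H=\phi$ when $\xi_0,\xi_2\le H$. By~\eqref{e_xi} and $q\ge8$,
\begin{equation}\label{e_local}
 \|\phi-\phi_H\|_{L^2(\P)}\le CH^{1-q/2}\le CH^{-3}.
\end{equation}

\emph{Step 5: The set of slopes.} First, $s(z)<1$. Since $N$ maximizes $\lambda_N$, Lemma~\ref{lem_well} shows that every well in $[a,b]$ is occupied with $\nu_i$-probability at least $\kappa$. For $k>0$, Lemma~\ref{lem_part}(a,b) gives $\tau'_k-\tau_0\ge k+2\#\{j:0\le y_j(0)\le k\}$. Hence
\[
 \bar\tau_k-\bar\tau_0\ge k+2\kappa\,\#\{\text{wells in }[0,k]\}-C,
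\]
and wells have positive density.

Second, $s(z)\to1$ as $z\downarrow\frac12$ through admissible values. By Lemmas~\ref{lem_over} and~\ref{lem_barrier} and the Cauchy--Schwarz inequality, $E_{\nu_i}W_k\le C\min(1,\delta_\ell(k)+2^{-\ell})^{1/2}$ for fixed $k,\ell$ and large $i$. Here $C$ does not depend on $z$. By~\eqref{e_tau} and the ergodic theorem,
\[
 \frac2{s(z)}\le2+C\,\E\min\bigl(1,\delta_\ell(0)+2^{-\ell}\bigr)^{1/2}.
\]
Let $z\downarrow\frac12$, then let $\ell\to\infty$, and use Lemma~\ref{lem_lifshitz}(a).

Let $S$ be the set of values $s(z)>\frac12$ at admissible $z$. We have shown that $S\subset(\frac12,1)$ and $\sup S=1$. For a regular potential, $\E\phi_H$ is continuous in $z$ by~\eqref{e_tv}, and~\eqref{e_local} is uniform in $z$. So $s(z)$ is continuous on $(\frac12,z_1]$, and $S$ contains an interval $(s_0,1)$.

\emph{Step 6: The Brownian limit.} Let $s\in S$ and $f=\phi-2/s$. By~\eqref{e_local}, $|\E[f\cdot f\circ\Theta^j]|\le Cj^{-3}$ for $j\ge1$. Therefore
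\[
 \E\Bigl(\sum_{j=0}^{n-1}f\circ\Theta^j\Bigr)^2=n\varsigma^2+O(1),
 \qquad\text{where }\varsigma^2=\sum_{j\in\Z}\E[f\cdot f\circ\Theta^j].
\]
We rule out $\varsigma=0$ by the argument of Aizenman, Goldstein and Lebowitz~\cite{AGL01}. If $\varsigma=0$, the partial sums are bounded in $L^2$. A weak limit point $G$ of their Ces\`aro means then satisfies $f=G-G\circ\Theta$. As $\phi$ is an even integer, $e^{\mathrm i\pi G}\circ\Theta=e^{2\pi\mathrm i/s}e^{\mathrm i\pi G}$. The shift $\Theta$ is mixing, so its only eigenvalue is $1$. This is impossible, because $1<1/s<2$.

We now use~\cite[Theorem~21.1]{Bil68}. It states that the partial sums of a centered, square-integrable function of an i.i.d.\ sequence satisfy Donsker's invariance principle, provided that $\varsigma>0$ and that the $L^2$ errors in approximating the function by functions of the coordinates in $[-l,l]$ are summable in $l$. The latter condition holds by~\eqref{e_local}. Thus $Y(0,k)-k/s$ converges under diffusive scaling to a nondegenerate Brownian motion. By~\eqref{e_approx} and~\eqref{e_ku}, almost surely and uniformly in $0\le u\le n$,
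\[
 E_\mu h(v_u)-su=-s\bigl(Y(0,k(u))-k(u)/s\bigr)+o(\sqrt n),\qquad k(u)=su+o(n).
\]
Since Brownian paths are continuous, this proves (iii).
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem_part}}\label{app_part}

The values of $h$ on row $t$ are specified by the positions $a\le u_1<\dots<u_N\le b+2N-1$ at which its descents begin. The value at $u$ is $u-2\#\{j:u_j<u\}$. For $t'\in\{t,t+1\}$, let $U_j(t')$ be the element of $\{u_j,u_j+1\}$ whose parity differs from that of $t'$. Then
\[
 h_{t'}(u)=u-2\#\{j:U_j(t')<u\}\qquad\text{for }u\equiv t' \pmod 2 .
\]
So $h_{t'}$ and the non-decreasing sequence $(U_j(t'))_j$ determine each other. In particular, two consecutive rows agree on their common vertices exactly when they give the same sequence at their common time.

Put $y_j(t)=U_j(t)-2j+1$. Then $\{y_j(t),y_j(t+1)\}=\{u_j-2j+1,u_j-2j+2\}$, which is the edge of $\Z$ crossed by the $j$th descent of row $t$. Thus $\uy_j(t)=u_j-2j+1$, and the inequalities on the $u_j$ are equivalent to~\eqref{e_order}. This proves the bijection, the formula for the weight, and the first part of (a).

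For even $u$, we have $U_j=u+1$ exactly when $\#\{i:U_i<u\}<j\le\#\{i:U_i<u+2\}$. This is the same as $h_0(u+2)\le u+2-2j\le h_0(u)$, and then $y_j(0)=u+2-2j$. So the particles with $U_j=u+1$ sit at precisely the levels $k$ with $h_0(u+2)\le k\le h_0(u)$. This proves (a). Part (b) follows, because $h_0<k$ before $\tau_k$ and $h_0>k$ after $\tau'_k$.

If some $y_j(0)=k$, then $W_k>0$ by (b). Conversely, suppose $W_k>0$, and let $u+2$ be the first point after $\tau_k$ at which $h_0\le k$. Then $h_0(u+2)\le k\le h_0(u)$, so there is a particle at $k$. Finally, if $W_k=0$, then (b) shows that $U_j<\tau_k$ exactly when $y_j(0)<k$. The formula in (c) now follows from (a). \qed

\section{Proof of Eq.~(\ref{e_count})}\label{app_count}

We write vertices as $(u,t)$ and reveal the values one group at a time. Start with the side $u=2r$, which has at most $3^m$ possibilities. Next take the pairs $\{(u,t),(u+1,t+1)\}$ with $u<2r$ and $t<2m$ both even, in order of increasing $t$ and, for equal $t$, decreasing $u$.

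A pair with $t=0$ has at most $4$ possibilities, since $(u+2,0)$ is known. A pair with $t\ge2$ forms a unit square with the two adjacent vertices $(u+1,t-1)$ and $(u+2,t)$, which are known. A height function on one edge of a square has exactly $3$ extensions to the square. Lastly, each of the $r$ remaining vertices at time $2m$ has at most $2$ possible values. The total is at most
\[
 3^m\cdot4^r\cdot3^{r(m-1)}\cdot2^r\le3^{(r+1)(m+1)}.
\]
\hfill\qed

\end{document}
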